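# Ex-ante efficient stable matchings: a tight hardness threshold of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study marriage markets with strict preferences and positive cardinal utilities. We show that it is NP-complete to decide whether some stable matching is ex-ante Pareto efficient. In fact, for every $\varepsilon>0$, it is NP-hard to distinguish markets that have such a matching from markets in which every stable matching is beaten by a lottery that multiplies each agent's utility by at least $2-\varepsilon$. The constant is optimal: in markets of the first kind, a coin toss between the two versions of deferred acceptance is never beaten by a factor of $2$. If the market has a matching that is no-trade stable after utilities are rescaled, a polynomial-time algorithm lowers the factor to $(1+\sqrt5)/2+\varepsilon$.

## 1 Introduction

We ask when a matching market can do without transfers at no cost in efficiency. Echenique and Galichon (2017) show that a stable matching may be rejected by every utilitarian planner, whatever weights she gives the agents. They also show that the welfare gap, their *price of no transfers*, can be arbitrarily large. On the positive side, they characterize the matchings that some planner would choose. These are the ex-ante Pareto efficient matchings, and they are recognized by a system of linear inequalities.

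That characterization concerns one given matching. A clearinghouse, such as the one for medical interns, must choose among the stable matchings, and there may be exponentially many. It would like to know whether any of them passes the test, and to find one that passes or comes close. If the welfare weights are known, the best stable matching can be computed in polynomial time (Irving, Leather and Gusfield, 1987). If the matching is known, the weights can be computed by linear programming. One might therefore hope to extend the characterization from matchings to markets.

We show that no tractable extension exists unless P = NP, even an approximate one. We assume throughout that preferences are strict and utilities are positive. We measure the inefficiency of a matching by the largest factor by which a lottery can multiply everyone's utility at once. Our main result, Theorem 4, says that it is NP-hard to tell a market with an ex-ante efficient stable matching from one in which this factor is at least $2-\varepsilon$ for every stable matching.

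The bound is tight. Toss a coin to decide which side proposes in deferred acceptance. The inefficiency of the resulting lottery is less than twice that of the best stable matching, and the procedure uses only ordinal preferences. So, unless P = NP, a polynomial-time clearinghouse that knows all the cardinal utilities cannot guarantee a better constant than one that knows only the rankings.

The no-trade stable matchings of Echenique and Galichon behave differently. It is still NP-complete to decide whether some rescaling of utilities produces such a matching. When one does, however, we can find a stable matching whose inefficiency is at most the golden ratio plus $\varepsilon$ (Theorem 6). Approximation thus separates two of their solution concepts.

Our measure of inefficiency is that of Immorlica, Lucier, Weyl and Mollner (2017). The closest result to ours is due to Filos-Ratsikas and Kalantzis (2026). For the sum of utilities, they show that the coin toss obtains half the welfare of the best stable matching, and that no ordinal rule guarantees more. Observation 3 is their upper-bound argument, applied to our measure. Their lower bound comes from missing information and disappears once utilities are known, while ours holds with full information.

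Doğan and Yıldız (2016) construct utilities that make a given random matching efficient; here the utilities are given. Caragiannis, Filos-Ratsikas, Kanellopoulos and Vaish (2021) prove hardness of welfare maximization under a cardinal notion of stability for fractional matchings; we use ordinary stability. Our reduction starts from a theorem of Håstad (1999), and it encodes constraints by blocking pairs in the manner of Irving and Leather (1986).

## 2 The marriage market

### 2.1 The model

There is a set $M$ of $n$ men and a set $W$ of $n$ women. Agent $a$ obtains utility $U(a,b)>0$ from a partner $b$ on the other side. We think of zero as the utility of remaining single. Preferences are strict, so $U(a,b)\ne U(a,c)$ when $b\neq c$. In computational statements, utilities are rational numbers.

A *matching* $\sigma$ gives every agent $a$ a partner $\sigma(a)$. A *lottery* over matchings is described by a bistochastic matrix $\pi$. By the Birkhoff–von Neumann theorem, every bistochastic matrix describes a lottery. We write $\pi_{ab}$ for the probability that $a$ and $b$ are matched, and
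$$u_\pi(a)=\sum_b\pi_{ab}\,U(a,b).$$
Matchings are treated as degenerate lotteries. For a vector of weights $\lambda$, let $\lambda\cdot u_\pi=\sum_{a}\lambda_a u_\pi(a)$.

### 2.2 Solution concepts

A matching is *stable* if no man and woman prefer each other to their partners. Deferred acceptance computes a stable matching $\sigma_M$ that is the best stable matching for all men, and a stable matching $\sigma_W$ that is the best for all women (Gale and Shapley, 1962).

A matching $\sigma$ is *ex-ante efficient* if no lottery $\pi$ has $u_\pi(a)\geq u_\sigma(a)$ for all $a$, with some inequality strict. This can be tested by linear programming. By Echenique and Galichon (2017, Section 3), it holds exactly when $\sigma$ maximizes $\lambda\cdot u_\pi$ for some strictly positive $\lambda$. In other words, once utilities are rescaled by $\lambda$, suitable transfers between spouses support $\sigma$ in the core of the assignment game of Shapley and Shubik (1971).

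The next notion, from Section 4.1 of Echenique and Galichon, requires those transfers to be zero.

**Definition 1.** A matching $\sigma$ is *weighted no-trade* if there are weights $\lambda_a>0$ such that, for all $i\in M$ and $j\in W$,
$$\lambda_i\big(U(i,j)-u_\sigma(i)\big)+\lambda_j\big(U(j,i)-u_\sigma(j)\big)\le 0. \tag{1}$$

Such a matching is both stable and ex-ante efficient.

### 2.3 The price of no transfers

**Definition 2.** The *inefficiency* of a matching or lottery $x$ is
$$\rho(x)=\max_\pi\ \min_a\ \frac{u_\pi(a)}{u_x(a)}.$$
The *price of no transfers* of the market is $\rho^*=\min\{\rho(\sigma):\sigma\text{ is stable}\}$.

We have $\rho(\sigma)\ge1$, with equality if $\sigma$ is ex-ante efficient. The number $\rho(x)$ is the value of a linear program, and the minimax theorem gives
$$\rho(x)=\min_{\lambda\ge0,\ \lambda\neq0}\frac{\max_\pi\lambda\cdot u_\pi}{\lambda\cdot u_x},
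\qquad
\rho^*=\min_{\lambda\ge0,\ \lambda\neq0}\frac{\max_\pi\lambda\cdot u_\pi}{\max_{\sigma\text{ stable}}\lambda\cdot u_\sigma}. \tag{2}$$
So $\rho^*$ compares welfare with and without transfers, under the weights most favorable to the market without transfers.

Echenique and Galichon (2017, Section 4.2) optimize the weights separately in the numerator and the denominator. We use the same weights in both, which makes $\rho^*$ independent of the unit in which each agent's utility is measured.

## 3 Stability and ex-ante efficiency

We begin with the upper bound. Let $\kappa$ be the lottery that selects $\sigma_M$ and $\sigma_W$ with equal probability.

**Observation 3.** *In every market, $\min\{\rho(\sigma_M),\rho(\sigma_W)\}\le\rho(\kappa)<2\rho^*$.*

In particular, markets with an ex-ante efficient stable matching can be distinguished in polynomial time from markets with $\rho^*\ge2$. Our main result says that any smaller constant makes this task NP-hard.

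**Theorem 4.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following two kinds of market:*

*(a) some stable matching is ex-ante efficient;*

*(b) for every stable matching $\sigma$, there is a lottery $\pi$ with $u_\pi(a)\geq(2-\varepsilon)\,u_\sigma(a)$ for every agent $a$.*

**Corollary 5.** *It is NP-complete to decide whether a market has an ex-ante efficient stable matching. Moreover, fix $\varepsilon\in(0,1)$ and suppose that $\mathrm P\neq\mathrm{NP}$. Then no polynomial-time algorithm does either of the following:*

*(i) approximates $\rho^*$ within a factor $2-\varepsilon$;*

*(ii) returns, in every market with an ex-ante efficient stable matching, a stable matching or an explicit lottery over stable matchings whose inefficiency is less than $2-\varepsilon$.*

The proofs are in the Appendix. The market behind Theorem 4 is built from a graph whose vertices are divided into small groups, and it works as follows.

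Each vertex is represented by a *ring* of men and women. Each of them values the next member of the ring almost twice as much as his or her best stable partner. If a stable matching treats only the men of a ring well, a lottery can nearly double their utility by pairing them with the women, who have little to lose. The same holds with the sexes reversed. If both sexes are treated well, they need partners from outside the ring. Stability forces the rings of this last kind to form an independent set in the graph.

The outside partners are the roots of *trees* of married couples, one tree for each group. A root can spare a little time. It is compensated by the next level of its tree, and so on down to the rings of the group. If all independent sets are small, the spare time suffices, and we are in case (b).

At a branching node of a tree, husbands and wives seek compensation along different branches. Separating a couple then requires both branches, so a single well-treated ring obstructs the whole tree. If an independent set meets every group, no improvement is possible, and we are in case (a).

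## 4 Weighted no-trade matchings

The branching nodes rely on transfers. In the assignment game that supports the efficient matching, one spouse pays the other, and the direction of payment records the choice of a branch. Definition 1 rules such payments out. It is therefore natural to ask whether Theorem 4 survives if (a) is strengthened to the existence of a weighted no-trade matching. Unless P = NP, it does not.

**Theorem 6.** *Let $\varphi=(1+\sqrt5)/2$.*

*(i) It is NP-complete to decide whether a market has a weighted no-trade matching.*

*(ii) For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that returns a stable matching $\sigma$ with $\rho(\sigma)\le\varphi+\varepsilon$ in every market that has a weighted no-trade matching.*

Echenique and Galichon give a market in which no rescaling produces a no-trade stable matching. Part (i) shows that such markets are hard to recognize. The algorithm in part (ii) is given neither the no-trade matching nor its weights. We do not know whether $\varphi$ is the best constant.

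## Appendix: Proofs

### A.1 Proof of Observation 3

Let $x=\sum_k q_k\sigma_k$ be a lottery, and let $\pi_k$ attain $\rho(\sigma_k)$. Comparing $x$ with $\sum_kq_k\pi_k$ gives
$$\rho(x)\ge\min_k\rho(\sigma_k). \tag{3}$$
This proves the first inequality.

Now let $\sigma$ be stable. Each agent weakly prefers one of $\sigma_M,\sigma_W$ to $\sigma$, and has positive utility in the other. Hence $u_\kappa(a)>u_\sigma(a)/2$ for all $a$, and so $\rho(\kappa)<2\rho(\sigma)$. ∎

### A.2 Markets built from switches

Both of our reductions use markets made of *fixed couples*, *switches* and two *guards*. Every agent other than a guard has an ordered *list*.

The members of a fixed couple list only each other. A switch consists of a *principal* $a$ and three *helpers*: $a'$, of the same sex as $a$, and $a^+$ and $a^-$, of the other sex. Certain pairs of principals of opposite sexes are declared to be *rivals*. The lists in a switch, from best to worst, are
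$$
\begin{array}{ll}
a:& a^+,\ a^-\\
a':& a^-,\ a^+\\
a^+:& a',\ a\\
a^-:& a,\ \ (b^-\text{ for all rivals } b \text{ of } a,\text{ in any order}),\ \ a'.
\end{array}
$$
Listing is a symmetric relation. We call the switch and its principal *high* in a matching that contains $(a,a^+)$ and $(a',a^-)$. We call them *low* in a matching that contains $(a,a^-)$ and $(a',a^+)$.

The guards are a man and a woman who rank each other last. Every other agent ranks its list in the stated order, above the guard of the other sex. It may rank further agents anywhere above that guard, subject to one condition: *two agents who both rank each other above the guards must be on each other's lists.*

**Lemma 7.** *In such a market, a matching is stable if and only if the guards are matched together, every fixed couple is matched together, every switch is high or low, and no two rivals are both high.*

**Proof.** Consider a matching with the first three properties. Everyone other than the guards prefers his or her partner to a guard. So the members of a blocking pair must list each other. They cannot be in the same switch, because either both men or both women of a switch have their first listed partners. The remaining candidates are the pairs $(a^-,b^-)$, where $a$ and $b$ are rivals. Such a pair blocks exactly when $a$ and $b$ are both high. In particular, the matching $\tau$ in which all switches are low is stable.

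It remains to show that every stable matching $\sigma$ has the first three properties. We use a standard fact (Gusfield and Irving, 1989, Theorem 1.3.1): if two agents are partners in one stable matching but not in a second, then one of them prefers the first and the other prefers the second.

The guards are partners in $\tau$, and both would prefer any other partner. So they are partners in $\sigma$. Every other agent must then have a partner ranked above the guard, since otherwise it would block with the guard. Thus all other partners in $\sigma$ list each other. This forces each fixed couple together, and it forces $\{a,a'\}$ to be matched with $\{a^+,a^-\}$. ∎

### A.3 Proof of Theorem 4

We reduce from the following problem.

**Theorem 8** (Håstad, 1999). *For every $C>0$ there is an integer $f\ge1$ with the following property. Given a graph $G$ whose vertices are partitioned into $N$ nonempty groups of at most $2^f$ vertices each, it is NP-hard to distinguish between:*

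*(Yes) some independent set contains a vertex from every group;*

*(No) every independent set has at most $2^{-Cf}N$ vertices.*

This is the graph form, by the reduction of Feige et al. (1996), of the theorem that NP has probabilistically checkable proofs with logarithmic randomness, perfect completeness and arbitrarily small amortized free-bit complexity. See also Håstad and Khot (2005). The groups are the verifier's random strings, the vertices are its accepting answers, and edges join inconsistent answers.

#### The market

Fix an integer $D\geq\max\{4,7/\varepsilon\}$. Let $C=1+(2D+2)\log_2D$, and take $f$ and $G$ as in Theorem 8. Put
$$K=2Df,\qquad L=K+f,\qquad B=2^fD^L.$$
These are constants, and since $L+1\le(2D+2)f$ we have
$$DB\le 2^{Cf}. \tag{4}$$
Besides the two guards, the market contains rings and trees.

*Rings.* For each vertex of $G$ there are $2B$ switches, $B$ with a male principal and $B$ with a female principal. These principals are arranged in a directed cycle with alternating sexes, the *ring* of the vertex. Two principals of opposite sexes are rivals if their vertices are adjacent in $G$.

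*Trees.* For each group there is a tree with nodes at depths $0,\dots,L-1$. A node at depth $\ell$ holds $D^\ell$ fixed couples. The two agents at depth $0$ are called *roots*. Every node has a *men's branch* and a *women's branch*:

- At a *trunk* node, of depth $\ell<K$, both branches lead to its only child.
- At a *branching* node of depth $K\le\ell<L-1$, the branches lead to two different children.
- The nodes at depth $L-1$ also count as branching nodes. Their $2^f$ branches lead to the rings of the group, in any way that reaches each of these rings at least once.

*Admiration.* We now specify whom each agent *admires*:

- A man in a tree admires all the women in the node or ring at the end of his node's men's branch. A woman in a tree admires all the men at the end of her node's women's branch.
- A principal admires the next principal on its ring, and all $N$ roots of the other sex.
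- A helper or guard admires all $N$ roots of the other sex.

Every agent admires someone. If $a$ admires $b$, then $b$ neither admires nor lists $a$.

*Utilities.* An agent other than a guard ranks first those it admires, then its list, then the guard, and then everyone else. A guard ranks the roots first and the other guard last. Lemma 7 therefore applies.

Let $n$ be the number of men, and let $\eta=1/(2n(D+2))$. Choose utilities that represent these strict rankings, as follows:

- $U(a,b)\in[\,2-3/D,\ 2-2/D\,]$ if $a$ admires $b$;
- $U(a,b)=1$ if $a$ and $b$ are a fixed couple, or if $a$ is a principal and $b=a^+$;
- $U(a,b)\in(0,\eta\,]$ in all other cases.

The market can be constructed in polynomial time.

#### Small independent sets allow large improvements

For a stable matching $\sigma$, let $I(\sigma)$ be the set of vertices whose ring contains both a high man and a high woman. By Lemma 7, $I(\sigma)$ is an independent set.

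**Lemma 9.** *If $\sigma$ is stable and $|I(\sigma)|\le N/(DB)$, then $\rho(\sigma)\ge2-7/(D+2)$.*

**Proof.** Tree agents and high principals have utility $1$ under $\sigma$. All other agents have utility at most $\eta$. Let each agent with utility $1$ send one unit of mass to agents it admires:

- A tree agent divides its unit equally among all those it admires.
- A high principal whose vertex is not in $I(\sigma)$ sends its unit to the next principal on the ring.
- A high principal whose vertex is in $I(\sigma)$ divides its unit equally among the $N$ roots of the other sex.

We claim that the mass sent and received by any one agent adds up to at most $1+1/D$.

A root receives at most $|I(\sigma)|B/N\le1/D$. A tree agent at depth $\ell\geq1$ receives mass only from its parent node, and at most $D^{\ell-1}/D^\ell=1/D$. Helpers and guards send and receive nothing.

A principal receives at most $2^fD^{L-1}/B=1/D$ from the tree. If it also receives a unit from its predecessor on the ring, then that predecessor is high and the vertex is not in $I(\sigma)$. The principal is then low, and sends nothing. This proves the claim.

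Let $y_{ij}$ be the mass passing between man $i$ and woman $j$. By the claim, the $n\times n$ matrix with entries
$$\frac{Dy_{ij}+1/n}{D+2}$$
has row and column sums at most $1$. Increase its entries to obtain a bistochastic matrix $\pi$.

An agent with $u_\sigma(a)=1$ is matched under $\pi$ with someone it admires with probability at least $D/(D+2)$. Hence
$$u_\pi(a)\ge\frac{D}{D+2}\Big(2-\frac3D\Big)=2-\frac7{D+2}.$$
Any other agent is matched with someone it admires with probability at least $1/(n(D+2))=2\eta$. Admired partners are worth more than $1$, so $u_\pi(a)\geq2\eta\geq2u_\sigma(a)$. ∎

#### An independent set that meets every group gives efficiency

**Lemma 10.** *If some independent set of $G$ contains a vertex from every group, then the market has an ex-ante efficient stable matching.*

**Proof.** Choose one vertex of the independent set from each group. Let $\sigma$ make all principals in the chosen rings high, and all other principals low. It is stable by Lemma 7. We show that the only lottery that every agent weakly prefers to $\sigma$ is $\sigma$ itself.

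*Step 1: weights and prices.* In each tree, choose a path of branches from depth $0$ to the chosen ring. Define
$$P_0=1,\qquad P_{\ell+1}=\begin{cases}(1-1/D)P_\ell&\text{if }\ell<K,\\ 3P_\ell&\text{if }K\le\ell<L.\end{cases}$$
Then
$$P_L=3^f(1-1/D)^{2Df}\le(3e^{-2})^f<1. \tag{5}$$
Give each agent a weight $\lambda_a$ and a price $p_a$:

| Agent $a$ | $\lambda_a$ | $p_a$ |
|---|---|---|
| principal in a chosen ring | $1$ | $1$ |
| at a trunk node of depth $\ell$ | $P_\ell$ | $P_\ell$ |
| at a branching node of depth $\ell$ on a chosen path, of the sex whose branch the path takes | $2P_\ell$ | $P_\ell$ |
| at such a node, of the other sex | $0$ | $P_\ell$ |
| anyone else | $0$ | $0$ |

Note that $\lambda_a\le2p_a$ for all $a$. Put $s(a,b)=\lambda_aU(a,b)-p_a$. The table shows that $s(a,b)+s(b,a)=0$ if $a$ and $b$ are partners under $\sigma$, and also if $p_a=p_b=0$.

*Step 2: every other pair has $s(a,b)+s(b,a)<0$.* Suppose that $b\neq\sigma(a)$ and $p_a+p_b>0$. We first note that
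$$s(a,b)\le-(1-1/D)\,p_a\qquad\text{if }\lambda_a=0\text{ or }a\text{ does not admire }b. \tag{6}$$
This is clear if $\lambda_a=0$. If $\lambda_a>0$, the partner worth $1$ to $a$ is $\sigma(a)$. So $U(a,b)\le\eta$, and $\lambda_aU(a,b)\le2\eta p_a\le p_a/D$.

If (6) applies in both directions, we are done. Otherwise one of the two agents, say $a$, has positive weight and admires the other. Then $b$ does not admire $a$, so $s(b,a)\le-(1-1/D)p_b$. It remains to check that $s(a,b)<(1-1/D)p_b$. We use $U(a,b)\le2-2/D$.

- If $a$ is a principal, then $b$ is in the same ring or is a root. So $p_b=1$, while $s(a,b)\le1-2/D$.
- If $a$ is at a trunk node of depth $\ell$, then $p_b=(1-1/D)P_\ell$, while $s(a,b)\le(1-2/D)P_\ell<(1-1/D)^2P_\ell$.
- If $a$ is at a branching node of depth $\ell$, then $b$ is at the next node of the path or in the chosen ring. So $p_b\ge3P_\ell$, using (5) in the latter case. Meanwhile $s(a,b)\le(3-4/D)P_\ell<3(1-1/D)P_\ell$.

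*Step 3: no agent can move.* Let $\pi$ satisfy $u_\pi(a)\ge u_\sigma(a)$ for all $a$. Call $a$ *pinned* if $\pi$ matches $a$ with $\sigma(a)$ with probability one. We have
$$\sum_{i\in M,\,j\in W}\pi_{ij}\big(s(i,j)+s(j,i)\big)=\lambda\cdot u_\pi-\sum_ap_a\ \ge\ \lambda\cdot u_\sigma-\sum_ap_a=0.$$
By Steps 1 and 2, every agent with a positive price is pinned. This includes all roots and all high principals.

Two rules extend this to the remaining agents. First, the partner of a pinned agent is pinned. Second, if everyone whom $a$ prefers to $\sigma(a)$ is pinned, then so is $a$. Indeed, $a$ then never receives a better partner, and so cannot receive a worse one.

In a high switch, $a$ is pinned, and $a'$ prefers only roots to its partner. In a low switch, $a^+$ and $a^-$ prefer only roots to their partners. So all members of all switches are pinned.

A tree agent prefers to its spouse only the agents it admires, who are in a child node or a ring. Hence all tree agents are pinned, by induction from depth $L-1$ to depth $0$. Only the guards remain, and they must be matched together. Thus $\pi=\sigma$. ∎

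#### Completing the proof

In the (Yes) case of Theorem 8, Lemma 10 gives (a). In the (No) case, (4) shows that every stable $\sigma$ has $|I(\sigma)|\le2^{-Cf}N\le N/(DB)$. Lemma 9 and the choice of $D$ then give (b). ∎

The construction also shows, with no complexity assumption, that the constant in Observation 3 is sharp. Lemmas 9 and 10 hold for every $f\geq 1$, so take $f=1$ and let $G$ be a single vertex. Lemma 10 gives $\rho^*=1$. In $\sigma_M$ all female principals are low, and in $\sigma_W$ all male principals are low. So $I(\sigma_M)=I(\sigma_W)=\varnothing$, and both matchings have inefficiency at least $2-7/(D+2)$.

### A.4 Proof of Corollary 5

The stability and ex-ante efficiency of a given matching can be tested in polynomial time, so the decision problem is in NP. Its hardness follows from Theorem 4. Part (i) follows from Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$.

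For part (ii), note that in case (b) every lottery over stable matchings has inefficiency at least $2-\varepsilon$, by (3). We could therefore distinguish (a) from (b) by running the algorithm up to its time bound, checking that the matchings it returns are stable, and computing the inefficiency of its output. ∎

### A.5 Proof of Theorem 6

#### Part (i)

For a given matching, (1) is a linear system in the weights, which may be normalized by $\lambda_a\geq1$. So the problem is in NP.

We reduce from 3-SAT, using a market of the kind described in Section A.2. Create a switch for each occurrence of a literal. Its principal is a man if the literal is positive, and a woman if it is negative. Two principals are rivals if their literals are negations of each other.

For each clause, take a directed cycle of six positions with alternating sexes. Place the three principals of the clause in positions of the right sex. Fill each remaining position with one member of a new fixed couple.

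A principal $a$ values $a^+$ at $3$. Each agent on a clause cycle values the next agent on that cycle at $2$. All other utilities lie in $(0,1)$ and respect the rankings of Section A.2, with no further agents placed above the guards. Lemma 7 applies.

Suppose that $\sigma$ is weighted no-trade, and hence stable. If all three principals of some clause were low, every agent on its cycle would have utility below $1$. For consecutive agents $a,b$ on the cycle we would have
$$U(a,b)-u_\sigma(a)>1>u_\sigma(b)-U(b,a),$$
so (1) would give $\lambda_a<\lambda_b$. This cannot hold all around a cycle. Thus every clause has a high principal. No two rivals are both high, so the formula is satisfiable.

Conversely, take a satisfying assignment, and let $\sigma$ be the stable matching in which exactly the principals of true literals are high. Draw an arc $a\to b$ whenever $a$ prefers $b$ to $\sigma(a)$. No arc enters a guard. An arc to a listed agent always ends at an agent who has its first choice: one of $a,a'$ in a high switch, or one of $a^+,a^-$ in a low switch. All remaining arcs leave a guard or follow a clause cycle. Each clause cycle contains a high principal, from whom no arc leaves. So the digraph is acyclic.

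For each arc $a\to b$, stability and strictness give $u_\sigma(b)>U(b,a)$. Choose the weights in a topological order, taking each $\lambda_b>0$ large enough that (1) holds on all arcs into $b$. Pairs not joined by an arc satisfy (1) for any positive weights. Hence $\sigma$ is weighted no-trade.

#### Part (ii)

Compute $t=\min\{\rho(\sigma_M),\rho(\sigma_W)\}$. If $t\le\varphi$, return the better of these two matchings. Assume from now on that $t>\varphi$.

We use two known facts. The convex hull $Q$ of the stable matchings is described by an explicit linear system of polynomial size (Vande Vate, 1989). Any rational point of $Q$ can be written as a lottery over stable matchings in polynomial time (Teo and Sethuraman, 1998).

*The algorithm.* Let $h(a)$ be the utility of $a$'s best stable partner. Let $E$ be the set of ordered pairs $(a,b)$ with $U(a,b)>h(a)$. If $(a,b)\in E$, stability implies that $b$ prefers all of its stable partners to $a$.

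Consider the following linear inequalities in $x\in Q$ and $z\in\mathbb R^{M\cup W}$, one for each $(a,b)\in E$:
$$z_a+\log\big(U(a,b)-h(a)\big)\ \le\ z_b+\sum_{c:\ U(b,c)>U(b,a)}x_{bc}\,\log\big(U(b,c)-U(b,a)\big). \tag{7}$$
The coefficients $x_{bc}$ in the sum add up to one. The system is feasible: take for $x$ a weighted no-trade matching, and for $z$ the logarithms of its weights. Then (7) follows from (1), because $u_x(a)\le h(a)$.

Fix a rational $\gamma>0$ such that $\theta=e^{4\gamma}$ satisfies $\theta^2\varphi\le\varphi+\varepsilon$. Replace each logarithm in (7) by a rational number within $\gamma$ of it, and add $2\gamma$ to the right-hand side. The resulting rational system is feasible, and its solutions satisfy (7) up to an error of $4\gamma$.

Find such a solution $(x,z)$. Write $x$ as a lottery over stable matchings, and return the one among them with the least inefficiency.

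*Analysis.* Put $\lambda_a=e^{z_a}$ and $H=\sum_a\lambda_ah(a)$. By the concavity of the logarithm,
$$\lambda_a\big(U(a,b)-h(a)\big)\le\theta\lambda_b\big(u_x(b)-U(b,a)\big)\qquad\text{for all }(a,b)\in E. \tag{8}$$

We first bound the welfare of an arbitrary lottery. Every pair satisfies
$$\lambda_aU(a,b)+\lambda_bU(b,a)\le\theta\big(\lambda_ah(a)+\lambda_bh(b)\big).$$
This is immediate if neither $(a,b)$ nor $(b,a)$ is in $E$. Otherwise it follows from (8), since $u_x\le h$ and $\theta\geq1$. Therefore
$$\max_\pi\lambda\cdot u_\pi\le\theta H. \tag{9}$$

Next we bound the welfare of $x$ from below. Every ordered pair satisfies
$$\lambda_a\big(U(a,b)-h(a)\big)\le\theta\lambda_bu_x(b).$$
On $E$ this follows from (8), and outside $E$ the left side is nonpositive. Since $\rho(\sigma_M)\ge t$, some lottery $\pi$ gives each man $i$ at least $t\,h(i)$. Hence
$$(t-1)\sum_{i\in M}\lambda_ih(i)\le\sum_{i,j}\pi_{ij}\lambda_i\big(U(i,j)-h(i)\big)\le\theta\sum_{j\in W}\lambda_ju_x(j).$$
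Since $\rho(\sigma_W)\geq t$, the same holds with the sexes exchanged. Adding the two inequalities gives
$$(t-1)H\le\theta\,\lambda\cdot u_x. \tag{10}$$

Some stable matching $\sigma$ in the decomposition of $x$ has $\lambda\cdot u_\sigma\ge\lambda\cdot u_x$. By (2), (9) and (10),
$$\rho(\sigma)\le\frac{\theta^2}{t-1}<\frac{\theta^2}{\varphi-1}=\theta^2\varphi\le\varphi+\varepsilon.\qquad∎$$
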